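# A DETERMINANTAL PROOF OF SELF-CONCORDANCE FOR THE KULLBACK–LEIBLER BARRIER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calafiore's method for robust portfolio selection over finitely many scenarios rests on the self-concordance of the logarithmic barrier of a Kullback–Leibler constraint with positive nominal distribution. We give a short, self-contained proof of this result. Along any line through any point, the barrier agrees to third order, up to an additive constant, with $-\log\det(I+\alpha M)$ for an explicit symmetric matrix $M$. Self-concordance is then the inequality $\|\lambda\|_3\le\|\lambda\|_2$ for the eigenvalues of $M$. The argument uses no compatibility lemma, and it gives the standard constant $2$ and barrier parameter $T+1$, where $T$ is the number of scenarios. We also derive the resulting bounds, in real arithmetic and for a positive ambiguity radius, for evaluating and minimizing the worst-case risk to accuracy $\epsilon$. They are polynomial in $\log(1/\epsilon)$ for the variance and in $1/\epsilon$ for the absolute deviation.

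**Key words.** self-concordant barriers, Kullback–Leibler divergence, arrowhead matrices, worst-case risk, portfolio selection

**AMS subject classifications.** 90C25, 90C47, 90C51, 91G10

## 1. Introduction

An investor who does not fully trust a probabilistic model of asset returns may judge a portfolio by its worst performance over all nearby models. Calafiore [3] developed this idea for discrete distributions, with nearness measured by the Kullback–Leibler (KL) divergence. His algorithms find the worst distribution by a barrier method and improve the portfolio by cutting planes. The result to which he attributes their polynomial complexity is [3, Proposition 3.1]: the natural logarithmic barrier of the KL constraint is self-concordant. That result is the subject of this paper. For the different approach to such problems through duality, see [1, 11, 16].

The proofs known to us have two stages. First, the third differential of the entropy is bounded in terms of its second differential. Then a general *compatibility* theorem turns this bound into self-concordance. In [3] the second stage is a lemma of den Hertog, Jarre, Roos, and Terlaky [4], later sharpened by Glineur [8]. The general theory is due to Nesterov and Nemirovskii; see [15, Proposition 5.1.7] and [14, Theorem 5.4.4]. Faybusovich and Tsuchiya [7] and Fawzi and Saunderson [5] treat matrix entropies. He, Saunderson, and Fawzi [10] simplify the first stage by means of operator convexity, while retaining the second.

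We replace both stages by one identity. To third order, the entropy equals a rational function whose denominators are the probabilities themselves. The positivity terms of the barrier clear these denominators, and what remains is the determinant of a symmetric matrix. The constants obtained are already known from [14, 15]; our contribution is the proof.

Its ingredients have precedents. Reading self-concordance from real eigenvalues is the classical argument for $-\log\det$ [15], which Güler [9] extended to hyperbolic polynomials. Rational representations of the logarithm are combined with Schur complements in [6], to construct semidefinite approximations, and in [5], on the way to compatibility. The particular expansion we use is, in statistical terms, the combined Neyman–Pearson chi-square approximation of Ji et al. [12]. We have not found these ingredients combined into a proof of self-concordance by third-order contact with a determinant.

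Section 2 recalls the model. Section 3 states the main result and applies it to the variance-based risk. Section 4 treats optimization of the portfolio, section 5 treats the absolute deviation, and section 6 concludes. The entire proof of the main result is in Appendix A, which can be read directly after the statement.

**1.1. Notation.** Inequalities, powers, and positive parts $(\cdot)_+$ of vectors are taken entry by entry. The all-ones vector is $\mathbf 1$, and $0\log0=0$. Operation counts refer to exact real arithmetic, with logarithms and square roots at unit cost.

## 2. Preliminaries

Let $r(1),\dots,r(T)\in\mathbb R^n$, $T\ge2$, be return scenarios, with probability vector $\pi$ in the simplex $\Pi$. A portfolio $x$ in a polytope $\mathcal X$ has returns $w(k)=r^\top(k)x$, collected in a vector $\mathbf w$. For $\gamma\ge0$, the two objectives of [3] are

$$
\Upsilon_2(x,\pi)\doteq\pi^\top\mathbf w^2-(\pi^\top\mathbf w)^2-\gamma\pi^\top\mathbf w,
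\qquad
\Upsilon_1(x,\pi)\doteq\sum_{k=1}^T\pi_k|w(k)-\pi^\top\mathbf w|-\gamma\pi^\top\mathbf w .
$$

Both are convex in $x$. Let $W>0$ bound all $|r^\top(k)x|$ on $\mathcal X$, and put $B\doteq W(W+4+\gamma)$. Then $|\Upsilon_i|\le B$ on $\mathcal X\times\Pi$.

**2.1. Ambiguity sets and barriers.** Fix a nominal distribution $\eta>0$, with smallest entry $\eta_{\min}$. For every $\pi\ge0$, normalized or not, let

$$
\mathrm{KL}(\pi,\eta)\doteq\sum_{k=1}^T\pi_k\log\frac{\pi_k}{\eta_k}.
$$

This function is continuous and convex in $\pi$. The ambiguity set of radius $d$ and the worst-case risks are

$$
\mathcal K\doteq\{\pi\in\Pi:\mathrm{KL}(\pi,\eta)\le d\},
\qquad
\Upsilon_{\mathrm{wc}i}(x)\doteq\max_{\pi\in\mathcal K}\Upsilon_i(x,\pi),\quad i=1,2.
$$

A convex $C^3$ function on an open convex set is a *$\nu$-self-concordant barrier* for that set if it tends to $+\infty$ at every boundary point and each of its restrictions $\psi$ to a line satisfies

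$$
|\psi'''|\le2(\psi'')^{3/2},\qquad(\psi')^2\le\nu\,\psi''. \tag{2.1}
$$

The definition in [3] is weaker. It allows any constant in place of $2$ and omits the second inequality.

## 3. Evaluating the worst-case variance-based risk

**3.1. Self-concordance of the logarithmic barrier.** The main result is the following; it is proved in Appendix A.

**PROPOSITION 3.1.** *Let $\eta>0$. The function*

$$
\phi(\pi,d)\doteq-\log\bigl(d-\mathrm{KL}(\pi,\eta)\bigr)-\sum_{k=1}^T\log\pi_k
$$

*is a $(T+1)$-self-concordant barrier for*

$$
\mathcal D\doteq\{(\pi,d)\in\mathbb R^T\times\mathbb R:\ \pi>0,\ \mathrm{KL}(\pi,\eta)<d\}.
$$

The statement is joint in $(\pi,d)$ and does not assume $\mathbf 1^\top\pi=1$. It therefore contains [3, Proposition 3.1] in full.

*Remark 1 (comparison with the compatibility proof).* The shortest earlier route to (2.1) that we know is to specialize the proof of [14, Theorem 5.4.4] to $\phi$. One bounds the third differential of KL, differentiates the composite logarithm three times, and majorizes the mixed terms. One must then prove

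$$
2\xi_1^3+3(\xi_1+\xi_3)\xi_2^2+2\xi_3^3\le2(\xi_1^2+\xi_2^2+\xi_3^2)^{3/2},\qquad \xi\ge0.
$$

None of these steps occurs in Appendix A. The derivatives are identified exactly as $-\operatorname{tr}M$, $\operatorname{tr}M^2$, and $-2\operatorname{tr}M^3$, so no mixed terms remain to be estimated. The only inequalities needed are the two that one uses for the barrier $-\sum_k\log\pi_k$ of linear programming.

**3.2. Number of Newton steps.** To pass from the barrier to an algorithm we use two standard facts. Neither enters the proof of Proposition 3.1.

**(F1)** [15, section 2.3], [14, section 5.3]. Restriction to an affine subspace meeting the domain preserves $\nu$-self-concordant barriers. A sum of barriers is a barrier for the intersection of their domains, if nonempty, and the parameters add. If $q$ is a concave polynomial of degree at most two that is positive somewhere, then $-\log q$ is a $1$-self-concordant barrier for $\{q>0\}$.

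**(F2)** [15, section 3.2]. Let $G$ be a convex body whose interior has a $\nu$-self-concordant barrier. Let $z_0$ be an interior point with $z_0+\sigma(z_0-G)\subseteq G$, where $0<\sigma\le1$. For $0<\kappa<1$, the two-stage path-following method started at $z_0$ finds a point of $G$ that optimizes a given linear function to within $\kappa$ times its range on $G$. It takes $O(\sqrt\nu\log(2\nu/(\sigma\kappa)))$ Newton steps.

Appendix B checks these hypotheses and obtains the following.

**PROPOSITION 3.2.** *Let $d>0$ and $0<\epsilon<B$. Let $q_1,q_2$ be concave polynomials of degree at most two with $|q_j|\le B$ on $\Pi$. A point of $\mathcal K$ maximizing $\min(q_1,q_2)$ over $\mathcal K$ to within $\epsilon$ can be found in*

$$
O\Bigl(\sqrt T\,\log\frac{B}{\epsilon\,\eta_{\min}}\Bigr) \tag{3.1}
$$

*Newton steps, each costing $O(T^3)$ operations.*

Taking $q_1=q_2=\Upsilon_2(x,\cdot)$ gives $\Upsilon_{\mathrm{wc}2}(x)$ to within $\epsilon$, together with a distribution attaining the computed value.

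## 4. Optimizing the portfolio

We use the cuts of [3, section 4]. We place them at ellipsoid centers instead of analytic centers, so that the classical volume argument [2] accounts for inexact evaluations. Write $\Upsilon$ for either objective, and let $0<\epsilon<B$.

Given $x\in\mathcal X$, suppose $\hat\pi\in\mathcal K$ satisfies $\Upsilon(x,\hat\pi)\ge\Upsilon_{\rm wc}(x)-\epsilon$. Any subgradient $g$ of $\Upsilon(\cdot,\hat\pi)$ at $x$ gives

$$
\Upsilon_{\rm wc}(z)\ge\Upsilon(x,\hat\pi)+g^\top(z-x)\qquad\forall z\in\mathcal X. \tag{4.1}
$$

Work in the affine hull of $\mathcal X$. Suppose that $\mathcal X$ contains a ball of radius $R_0$ there and lies in a given ball of radius $R_1$. Start the ellipsoid method from the latter ball. At an infeasible center, cut with a violated constraint. At a feasible center $x$, record $\Upsilon(x,\hat\pi)$ and retain the half-space $g^\top(z-x)\le0$.

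Let $x^*$ be optimal, with value $\Upsilon^*$, and put $\theta=\epsilon/(2B)$. By convexity, $\Upsilon_{\rm wc}\le\Upsilon^*+\epsilon$ on $x^*+\theta(\mathcal X-x^*)$, and this set contains a ball of radius $\theta R_0$. Each iteration multiplies the volume by at most $e^{-1/(2n+2)}$. Hence some point $z$ of this set is cut off within

$$
O\Bigl(n^2\log\frac{2BR_1}{\epsilon R_0}\Bigr) \tag{4.2}
$$

iterations. Since $z\in\mathcal X$, that cut was made at a feasible center, and by (4.1) the value recorded there is at most $\Upsilon^*+\epsilon$. If $g=0$ occurs earlier, we stop, and (4.1) gives the same conclusion. The center with the smallest recorded value thus has worst-case risk at most $\Upsilon^*+2\epsilon$.

For the variance, the total number of Newton steps is bounded by the product of (3.1) and (4.2).

## 5. The absolute deviation-based risk

The function $\Upsilon_1$ need not be concave in $\pi$, and [3] handles this by a grid search over the mean. We do the same, but penalize deviations from the trial mean instead of forbidding them. This avoids computing the range of attainable means.

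**PROPOSITION 5.1.** *Let $d>0$, $0<\epsilon<B$, and $x\in\mathcal X$. A distribution $\hat\pi\in\mathcal K$ with $\Upsilon_1(x,\hat\pi)\ge\Upsilon_{\mathrm{wc}1}(x)-\epsilon$ can be found by $\lceil4W/\epsilon\rceil+1$ applications of Proposition 3.2 with accuracy $\epsilon/2$.*

The proof is in Appendix C. Section 4 then yields a $2\epsilon$-optimal portfolio. Because of the grid, this bound is polynomial in $1/\epsilon$; we do not claim one polynomial in $\log(1/\epsilon)$.

*Remark 2 (inactive KL constraint).* The closed form in [3, Proposition 5.1] is an instance of the Edmundson–Madansky bound [13]. Let $w_-<w_+$ be the extreme entries of $\mathbf w$, and fix $\pi^\top\mathbf w=\mu$. On $[w_-,w_+]$ the convex function $|\cdot-\mu|$ lies below its chord. Averaging gives

$$
\sum_k\pi_k|w(k)-\mu|\le\frac{2(w_+-\mu)(\mu-w_-)}{w_+-w_-}.
$$

Equality holds for a distribution of mean $\mu$ supported on the extremes. Such a distribution is therefore optimal for this mean whenever it lies in $\mathcal K$.

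## 6. Conclusions

Self-concordance at a point depends on only three derivatives, and to that order the KL barrier is a log-determinant. This proves the central proposition of [3], with the standard constant, from a scalar Taylor expansion and a Schur complement. The complexity bounds for robust portfolios then follow by standard arguments.

## Appendix A. Proof of Proposition 3.1

The set $\mathcal D$ is open and convex. The function $e^{-\phi}=(d-\mathrm{KL}(\pi,\eta))\prod_k\pi_k$ extends continuously to its closure and vanishes on its boundary, so $\phi\to+\infty$ there.

Fix $(\pi,d)\in\mathcal D$ and a direction $(h,\delta)$. For small $\alpha$, let

$$
\psi(\alpha)\doteq\phi(\pi+\alpha h,d+\alpha\delta),\qquad
s(\alpha)\doteq d+\alpha\delta-\mathrm{KL}(\pi+\alpha h,\eta).
$$

Put $a\doteq s'(0)/s(0)$ and $u_k\doteq h_k/\pi_k$. With $z=\alpha u_k$, the $k$th term of $\mathrm{KL}(\pi+\alpha h,\eta)$ is an affine function of $\alpha$ plus $\pi_k$ times

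$$
(1+z)\log(1+z)-z=\frac{z^2}{2}-\frac{z^3}{6}+O(z^4)=\frac{z^2}{3}+\frac{z^2}{6(1+z)}+O(z^4). \tag{A.1}
$$

Set $u_0\doteq0$. Since $\pi>0$ and $s(0)>0$, there are real numbers $v_0,\dots,v_T$ with

$$
v_0^2=\sum_{k=1}^T\frac{\pi_ku_k^2}{3s(0)},\qquad v_k^2=\frac{\pi_ku_k^2}{6s(0)},\quad k=1,\dots,T.
$$

By (A.1),

$$
e^{\psi(0)-\psi(\alpha)}=\frac{s(\alpha)}{s(0)}\prod_{k=0}^T(1+\alpha u_k)
=\Bigl(1+\alpha a-\sum_{k=0}^T\frac{\alpha^2v_k^2}{1+\alpha u_k}\Bigr)\prod_{k=0}^T(1+\alpha u_k)+O(\alpha^4).
$$

By the Schur complement formula, the right-hand side is $\det(I+\alpha M)+O(\alpha^4)$, where

$$
M\doteq\begin{bmatrix}a&v_0&\cdots&v_T\\ v_0&u_0&&\\ \vdots&&\ddots&\\ v_T&&&u_T\end{bmatrix}
$$

and the blank entries are zero. The matrix $M$ is real and symmetric, so its eigenvalues $\lambda_j$ are real. Taking logarithms gives

$$
\psi(\alpha)=\psi(0)-\sum_j\log(1+\alpha\lambda_j)+O(\alpha^4),
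$$

and comparing Taylor coefficients gives

$$
\psi'(0)=-\sum_j\lambda_j,\qquad\psi''(0)=\sum_j\lambda_j^2,\qquad\psi'''(0)=-2\sum_j\lambda_j^3 .
$$

Thus $\psi''(0)\ge0$, so $\phi$ is convex, and

$$
|\psi'''(0)|\le2\|\lambda\|_3^3\le2\|\lambda\|_2^3=2\psi''(0)^{3/2}.
$$

Finally, $M$ has at most $T+1$ nonzero diagonal entries, because $u_0=0$. By the Cauchy–Schwarz inequality,

$$
\psi'(0)^2=(\operatorname{tr}M)^2\le(T+1)\sum_iM_{ii}^2\le(T+1)\operatorname{tr}M^2=(T+1)\psi''(0).\qquad\Box
$$

## Appendix B. Proof of Proposition 3.2

In the affine space $\{(\pi,\tau):\mathbf 1^\top\pi=1\}$, maximize $\tau$ over

$$
G\doteq\{(\pi,\tau):\ \pi\in\mathcal K,\ -3B\le\tau\le q_j(\pi),\ j=1,2\}.
$$

The point $z_0=(\eta,-2B)$ satisfies all the inequalities strictly. By Proposition 3.1 and (F1),

$$
\phi(\pi,d)-\log(\tau+3B)-\sum_{j=1}^2\log(q_j(\pi)-\tau)
$$

is a $(T+4)$-self-concordant barrier for the interior of $G$.

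Let $\sigma=\eta_{\min}/3$. For $\pi\in\mathcal K$, the vector $\tilde\pi=\eta+\sigma(\eta-\pi)$ lies in $\Pi$. Using $\log y\le y-1$ and then Pinsker's inequality $\|\pi-\eta\|_1^2\le2\,\mathrm{KL}(\pi,\eta)$, we get

$$
\mathrm{KL}(\tilde\pi,\eta)\le\sum_k\frac{(\tilde\pi_k-\eta_k)^2}{\eta_k}\le\frac{2\sigma^2d}{\eta_{\min}}\le d.
$$

So $\tilde\pi\in\mathcal K$. Since $\sigma\le1/3$ and

$$
\mathcal K\times[-3B,-B]\subseteq G\subseteq\mathcal K\times[-3B,B],
$$

it follows that $z_0+\sigma(z_0-G)\subseteq G$. Now (F2) with $\kappa=\epsilon/(4B)$ gives (3.1), because $2\le T\le1/\eta_{\min}$. Each Newton step forms and solves a linear system of order $O(T)$. $\Box$

## Appendix C. Proof of Proposition 5.1

For $m\in[-W,W]$, consider the linear functions

$$
q_1(\pi)=2\pi^\top(\mathbf w-m\mathbf 1)_+-\gamma\pi^\top\mathbf w,\qquad
q_2(\pi)=2\pi^\top(m\mathbf 1-\mathbf w)_+-\gamma\pi^\top\mathbf w .
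$$

Both are bounded by $B$ in absolute value on $\Pi$. For $\pi\in\Pi$ and $\mu=\pi^\top\mathbf w$, their minimum is

$$
Q_m(\pi)=\sum_k\pi_k|w(k)-m|-|\mu-m|-\gamma\mu .
$$

The triangle inequality gives

$$
\Upsilon_1(x,\pi)-2|\mu-m|\le Q_m(\pi)\le\Upsilon_1(x,\pi). \tag{C.1}
$$

Take $\lceil4W/\epsilon\rceil+1$ equally spaced values of $m$ from $-W$ to $W$. One of them is within $\epsilon/4$ of the mean return under a worst-case distribution. For this $m$, the left inequality in (C.1) gives $\max_{\mathcal K}Q_m\ge\Upsilon_{\mathrm{wc}1}(x)-\epsilon/2$.

Maximize each $Q_m$ over $\mathcal K$ to within $\epsilon/2$, and let $\hat\pi$ be the output with the largest value of $\Upsilon_1(x,\cdot)$. The right inequality in (C.1) gives $\Upsilon_1(x,\hat\pi)\ge\Upsilon_{\mathrm{wc}1}(x)-\epsilon$. $\Box$

## REFERENCES

[1] A. BEN-TAL, D. DEN HERTOG, A. DE WAEGENAERE, B. MELENBERG, AND G. RENNEN, *Robust solutions of optimization problems affected by uncertain probabilities*, Management Sci., 59 (2013), pp. 341–357.

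[2] A. BEN-TAL AND A. NEMIROVSKI, *Lectures on Modern Convex Optimization*, SIAM, Philadelphia, 2001.

[3] G. C. CALAFIORE, *Ambiguous risk measures and optimal robust portfolios*, SIAM J. Optim., 18 (2007), pp. 853–877.

[4] D. DEN HERTOG, F. JARRE, C. ROOS, AND T. TERLAKY, *A sufficient condition for self-concordance, with application to some classes of structured convex programming problems*, Math. Programming, 69 (1995), pp. 75–88.

[5] H. FAWZI AND J. SAUNDERSON, *Optimal self-concordant barriers for quantum relative entropies*, SIAM J. Optim., 33 (2023), pp. 2858–2884.

[6] H. FAWZI, J. SAUNDERSON, AND P. A. PARRILO, *Semidefinite approximations of the matrix logarithm*, Found. Comput. Math., 19 (2019), pp. 259–296.

[7] L. FAYBUSOVICH AND T. TSUCHIYA, *Matrix monotonicity and self-concordance: How to handle quantum entropy in optimization problems*, Optim. Lett., 11 (2017), pp. 1513–1526.

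[8] F. GLINEUR, *Improving complexity of structured convex optimization problems using self-concordant barriers*, European J. Oper. Res., 143 (2002), pp. 291–310.

[9] O. GÜLER, *Hyperbolic polynomials and interior point methods for convex programming*, Math. Oper. Res., 22 (1997), pp. 350–377.

[10] K. HE, J. SAUNDERSON, AND H. FAWZI, *Operator Convexity Along Lines, Self-Concordance, and Sandwiched Rényi Entropies*, preprint, arXiv:2502.05627, 2025.

[11] Z. HU, *Mean-Variance Portfolio Selection: Statistical Properties and Distributionally Robust Optimization*, preprint, arXiv:2610.15025, 2026.

[12] X. JI, W. GU, X. QIAN, H. WEI, AND C. ZHANG, *Combined Neyman–Pearson chi-square: An improved approximation to the Poisson-likelihood chi-square*, Nucl. Instrum. Methods Phys. Res. A, 961 (2020), 163677.

[13] A. MADANSKY, *Bounds on the expectation of a convex function of a multivariate random variable*, Ann. Math. Statist., 30 (1959), pp. 743–746.

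[14] YU. NESTEROV, *Lectures on Convex Optimization*, 2nd ed., Springer, Cham, 2018.

[15] YU. NESTEROV AND A. NEMIROVSKII, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[16] K. POSTEK, D. DEN HERTOG, AND B. MELENBERG, *Computationally tractable counterparts of distributionally robust constraints on risk measures*, SIAM Rev., 58 (2016), pp. 603–650.
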